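# Zeros of the Riemann Zeta Function and Minimax Estimation of Smooth Functionals of an Unbounded Random Diffusivity with Application to the Transdermal Transport of Alcohol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation from aggregate data in a parabolic model for the transdermal transport of alcohol, replacing compact support of the random diffusivity by a bounded moment of order $\gamma\ge0$. The data are $n$ readings with Gaussian errors on a fixed time interval for each of $m$ subjects, with $m$ at most polynomial in $n$. The inputs are zero-order hold, have bounded variation, and begin with a jump. We measure error either in the mean concentration beneath the skin surface during an early time window, or in the gain-weighted Laplace transform of the reciprocal diffusivity on an interval of sufficiently large arguments. For both losses the minimax risk is
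$$N^{-\frac{1+2\gamma-\Theta}{6+4\gamma}+o(1)},\qquad N=\min\{nm,\;n^{3+2\gamma}\},$$
where $\Theta$ is the supremum of the real parts of the zeros of the Riemann zeta function. Least squares attains this exponent. In particular, for bounded mean diffusivity and fixed $m$, no estimator is uniformly faster than $n^{-1/4}$, and least squares attains $n^{-1/4+o(1)}$ if and only if the Riemann hypothesis is true.

**Keywords:** Nonparametric estimation · Minimax lower bounds · Least squares estimation · Random partial differential equations · Riemann hypothesis · Alcohol biosensor

## 1 Introduction

Wearable biosensors record transdermal alcohol concentration (TAC), while the quantity of clinical interest is blood or breath alcohol concentration (BAC/BrAC). The two are linked by diffusion through the epidermis, whose properties vary between people and between drinking episodes. Asserian, Luczak and Rosen [1] describe the link by the dimensionless system
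$$
\begin{gathered}
x_t=q_1x_{\eta\eta},\qquad 0<\eta<1,\quad t>0,\\
q_1x_\eta(t,0)=x(t,0),\qquad q_1x_\eta(t,1)=q_2u(t),\\
x(0,\eta)=0,\qquad y(t)=x(t,0).
\end{gathered}\tag{1}
$$
Here $x$ is the concentration at depth $\eta$, the input $u$ is BrAC, and the output $y$ is TAC. The diffusivity $q_1$ and the gain $q_2$ are random, and their distribution is fitted to noisy observations of the mean output.

Parametric families of distributions were fitted in [15]. Building on the Prohorov metric framework of Banks and his coauthors [3, 4], the authors of [1] treat arbitrary distributions, discrete time and multiple subjects. Under an identifiability assumption, they prove consistency of least squares on a compact parameter set. They give no rate of convergence.

We ask what rate this theory can deliver and whether compactness is needed. For two smooth losses and inputs that begin with a jump, we show that the rate on compact sets is nearly parametric. If compactness is replaced by a moment bound of any order, every estimator loses a power of the sample size. We determine that power exactly, and it depends on the zeros of the Riemann zeta function $\zeta$. The formula for the exponent assumes nothing about where those zeros lie.

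The mechanism is as follows. Put $\ell=q_1^{-1/2}$. A signal reaches the sensor after crossing the skin $1,3,5,\dots$ times, so the mean output superposes the odd dilates of the distribution of $\ell$. A density proportional to $\ell^{p-2}$ therefore acquires, to leading order, the factor $(1-2^{-p})\zeta(p)$. A zero of $\zeta$ lets highly diffusive members of the population conceal a change among the others. Conversely, Möbius inversion undoes the superposition, at a cost governed by the same zeros.

Several of these ideas have a history. The relation of $w/\sinh w$ to $\zeta$ is surveyed in [5]. Salem [14] expressed the Riemann hypothesis as uniqueness for an integral equation, and Chen [6] applied Möbius inversion to inverse problems in physics. The recent preprint [18] builds a statistical experiment from the logistic density in which zeros of $\zeta$ correspond to unrecoverable components. Our estimate of Möbius sums is the one behind the criteria of Riesz and of Hardy and Littlewood, as developed by Báez-Duarte [2]. The passage from a modulus of continuity to a minimax rate follows Donoho and Liu [7], and the use of a smooth loss to obtain polynomial rates for a mixing distribution appears in [8].

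To our knowledge, the exponent obtained here is new, as is the connection of (1) with $\zeta$. The main difficulties are that evaporation at $\eta=0$ destroys scale invariance, so that the forward map is not a Mellin convolution, and that only a finite time interval is observed.

The paper is organized as follows. Section 2 states the statistical model and the losses. Section 3 represents the step response as a sum over reflections. In Section 4 we construct an invisible perturbation from each nontrivial zero of $\zeta$ and prove the lower bound. In Section 5 we prove a matching stability estimate and apply it to least squares. Section 6 combines the two bounds and gives examples, and Section 7 discusses their limitations.

## 2 The Mathematical Model

Fix $T>0$ and let $\tau=T/n$. Subject $i$ receives the known zero-order hold input
$$u_i(t)=\sum_{k=0}^{n-1}g_{k,i}\,\mathbf 1\{t\ge k\tau\}.$$
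Let $\bar y_{k,i}(P)$ be the mean output of (1) at time $k\tau$ when $(q_1,q_2)$ has distribution $P$. As in [1], we observe
$$Y_{k,i}=\bar y_{k,i}(P_0)+e_{k,i},\qquad k=1,\dots,n,\quad i=1,\dots,m.$$
We use the following assumptions, whose constants do not depend on $n$, $m$ or $i$.

**A1.** The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$.

**A2.** The parameter set is $Q=(0,\infty)\times Q_2$, with $Q_2\subset(0,\infty)$ nonempty and compact. For given $\gamma\ge0$ and $R>1$, the distribution $P_0$ lies in the class $\mathcal P_\gamma$ of probability measures on $Q$ with $\int q_1^\gamma\,dP\le R$.

**A3.** $\sum_k|g_{k,i}|\le U$.

**A4.** For some $u_*,T_0>0$, we have $|g_{0,i}|\ge u_*$ and $\sum_{0<k\tau\le T_0}|g_{k,i}|\le u_*/2$.

**A5.** The errors are Gaussian, and $m\le n^A$ for some $A$.

Assumption **A4** is needed only for the upper bound and **A5** only for the lower bound. Assumptions **A3–A4** hold for samples of any fixed right-continuous function of bounded variation with $u(0)\ne0$, for example a constant BrAC.

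Let $X(t,\eta;\ell)$ solve (1) with $q_1=\ell^{-2}$, $q_2=1$ and $u\equiv1$, and put $S(t;\ell)=X(t,0;\ell)$. Fix
$$0<\eta_1<1,\qquad 0<t_1<(1-\eta_1)^2T,\qquad \lambda_0:=\frac1{4T}<\lambda_1<\lambda_2.$$
Throughout, $\Psi$ is either of the families of functions of $\ell$
$$\Psi_1=\{X(t,\eta;\cdot):0<t\le t_1,\ 0\le\eta\le\eta_1\},\qquad \Psi_2=\{e^{-\lambda\ell^2}:\lambda_1\le\lambda\le\lambda_2\}.$$
The loss and the minimax risk are
$$d(P,\tilde P)=\sup_{\psi\in\Psi}\Big|\int q_2\,\psi(q_1^{-1/2})\,d(P-\tilde P)\Big|,\qquad \mathcal R_{n,m}=\inf_{\hat P}\sup_{P_0\in\mathcal P_\gamma}\mathbb E\,d(\hat P,P_0),$$
where the infimum is over all estimators.

For $\Psi_1$, the loss is the error in the population mean concentration beneath the surface under a unit input. For $\Psi_2$ and known gain, $d$ induces the same topology as the Prohorov metric. Indeed, laws of $1/q_1$ are relatively compact on $[0,\infty]$, and a limit is determined by its Laplace transform on an interval.

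By a *least squares estimator* we mean a measurable $\hat P_{n,m}\in\mathcal P_\gamma$ that minimizes $\sum_{k,i}(Y_{k,i}-\bar y_{k,i}(P))^2$ over $\mathcal P_\gamma$ to within $1$. One can always be selected from a countable family whose mean vectors are dense among all mean vectors.

For a complex measure $\nu$ on $(0,\infty)$, write
$$\|\nu\|_\gamma=\int(1+\ell^{-2\gamma})\,d|\nu|,\qquad S_\nu(t)=\int S(t;\ell)\,d\nu.$$
If $\nu$ is the image of $q_2\,d(P-\tilde P)$ under $(q_1,q_2)\mapsto q_1^{-1/2}$, then by linearity
$$\bar y_{k,i}(P)-\bar y_{k,i}(\tilde P)=\sum_{l=0}^{k-1}g_{l,i}\,S_\nu((k-l)\tau),\qquad d(P,\tilde P)=\sup_{\psi\in\Psi}\Big|\int\psi\,d\nu\Big|.\tag{2}$$
Thus the data depend only on the gain-weighted law of $q_1$, which explains the weight $q_2$ in the loss.

Let $\Theta=\sup\{\operatorname{Re}\varrho:\zeta(\varrho)=0\}\in[\frac12,1]$, so that the Riemann hypothesis says $\Theta=\frac12$. Put
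$$\kappa(\beta)=\frac{1+2\gamma-\beta}{6+4\gamma},\qquad N=\min\{nm,\;n^{3+2\gamma}\}.$$
The index $j$ always runs over the positive *odd* integers. We set $Z(p)=(1-2^{-p})\zeta(p)$, which equals $\sum_jj^{-p}$ for $\operatorname{Re}p>1$, and note that $Z(2)-1<\frac14$. We write $\Sigma_\omega=\{z\neq0:|\arg z|<\omega\}$. Positive constants $C,c$ may depend on the fixed quantities above and on parameters fixed in a proof. They are uniform in $n$, $m$, $P_0$ and $\psi\in\Psi$.

## 3 Representation of the Step Response

With $w=\ell\sqrt s$, the Laplace transform of $X$ in time is
$$\hat X(s,\eta;\ell)=\frac{\cosh\eta w+(w/s)\sinh\eta w}{s\,(\cosh w+(s/w)\sinh w)}=\frac{w\cosh\eta w+(w^2/s)\sinh\eta w}{s\,(s+w\coth w)\sinh w}.\tag{3}$$
We expand it by the classical method of images. In terms of the Laguerre polynomials $L_i$ and the Bessel function $J_0$, define
$$E_j(v)=e^{-v/j}L_{(j-1)/2}(2v/j),\qquad E_\infty(v)=J_0(2\sqrt v),$$
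$$W_\ell(z)=2\ell\sum_{j:\,j\ell<z}E_j\big(j\ell(z-j\ell)\big).$$

**Lemma 1.** *For $v\ge0$,*
$$|E_j(v)|,\ |E_j'(v)|\le1,\qquad |E_j(v)-E_\infty(v)|,\ |E_j'(v)-E_\infty'(v)|\le j^{-2}ve^{2\sqrt v}.\tag{4}$$
*Moreover, $|W_\ell(z)|\le2z\,\mathbf 1\{z>\ell\}$, and*
$$S(t;\ell)=\int_0^\infty\operatorname{erfc}\Big(\frac z{2\sqrt t}\Big)W_\ell(z)\,dz,\tag{5}$$
$$|\partial_t^pS(t;\ell)|\le C_p\,t^{1-p}e^{-\ell^2/(8t)},\qquad p=0,1,2,\dots.\tag{6}$$

*Proof.* The first pair of bounds follows from $|e^{-v/2}L_i(v)|\le1$ and $L_i'=-\sum_{l<i}L_l$; see [16]. Laguerre's equation gives $(vE_j')'+E_j=j^{-2}vE_j$, while $(vE_\infty')'+E_\infty=0$. Hence $D=E_j-E_\infty$ satisfies
$$D(0)=0,\qquad D'(v)=\frac1v\int_0^v\big(j^{-2}rE_j(r)-D(r)\big)\,dr.$$
By iteration, $|D|$ and $|D'|$ are bounded by $j^{-2}\sum_{i\ge2}v^i/(i!)^2$ and its derivative, respectively. This proves (4), and the bound on $W_\ell$ follows by counting terms.

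For $s>0$, a geometric expansion of (3) gives
$$s\hat X(s,0;\ell)=2\ell\sum_{i\ge0}\frac{(\sqrt s-\ell)^i}{(\sqrt s+\ell)^{i+1}}e^{-(2i+1)\ell\sqrt s}=\int_0^\infty e^{-z\sqrt s}\,W_\ell(z)\,dz.$$
Here the fraction is the Laplace transform of $e^{-\ell z}L_i(2\ell z)$ at $\sqrt s$. Since $e^{-z\sqrt s}/s$ is the transform of $\operatorname{erfc}(z/(2\sqrt t))$, we obtain (5). The $p$th time derivative of this kernel is at most $C_pt^{-p}e^{-z^2/(8t)}$ in modulus, which gives (6). ∎

The bounds $|E_\infty|,|E'_\infty|\le1$ follow from (4) by letting $j\to\infty$. Both halves of our argument use the kernels
$$K_j(\xi,z)=\xi E_j'(v)+zE_j(v),\qquad v=\xi(z-\xi),$$
including $K_\infty$. Whenever $v\ge0$ and $|\xi|\le|z|$, (4) and $E_1(v)=e^{-v}$ give
$$|K_1|\le|z-\xi|,\qquad |K_j|,\ |K_\infty|\le2|z|,\qquad |K_j-K_\infty|\le2j^{-2}|z|\,ve^{2\sqrt v}.\tag{7}$$

**Lemma 2.** *There is $\lambda_*>\lambda_0$ such that, for each $\omega<\pi/4$, every $\psi\in\Psi$ is holomorphic on $\Sigma_\omega$, has a limit $\psi(0)$, and satisfies*
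$$|\psi(\ell)|\le Ce^{-\lambda_*\operatorname{Re}\ell^2},\qquad|\psi(\ell)-\psi(0)|\le C|\ell|^2,\qquad \ell\in\Sigma_\omega.\tag{8}$$
*For each integer $M\ge1$ and each $t\in(0,T]$, there is a polynomial $\Pi$ of degree less than $M$ with*
$$|S(t;\ell)-\Pi(\ell^2)|\le C_M\,t^{1-M}\ell^{2M},\qquad\ell>0.\tag{9}$$

*Proof.* The claims about $\Psi_2$ are clear. Fix $\alpha\in(\pi/2,\pi-2\omega)$, and let $|\arg s|\le\alpha$ and $\ell\in\Sigma_\omega$. Then $\operatorname{Re}w\ge c|w|$. The expansion
$$w\coth w=1+\sum_{i\ge1}\frac{2w^2}{w^2+\pi^2i^2}$$
shows that $w\coth w=c_1+c_2w^2$ for some $c_1,c_2\ge0$ depending on $w$. The arguments of $1/s$ and $\ell^2$ lie in $[-\alpha,\alpha]$ and differ by less than $\pi$. Therefore
$$|s+w\coth w|=|s|\,|1+c_1/s+c_2\ell^2|\ge|s|\sin\alpha,$$
and $|\hat X|\le C|s|^{-2}$ for $|s|\ge1$ and $\eta\le\eta_1$.

For $|s|\ge s_0$, with $s_0$ large, the first expression in (3) is holomorphic in $w^2$ on the disc $|w^2|\le2$ and obeys the same bound there. Its Taylor polynomial of degree $M-1$ thus approximates it within $C|s|^{-2}|s\ell^2|^M$. This follows from Cauchy's estimates when $|w|\le1$, and from the bound on $\hat X$ otherwise.

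Invert the Laplace transform along the boundary of $\{|\arg s|<\alpha,\ |s|>s_0T/t\}$. For $t\le T$ and $\eta\le\eta_1$, this shows that $X$ is holomorphic and uniformly bounded on $\Sigma_\omega$. It also shows that $X$ is within $Ct^{1-M}|\ell|^{2M}$ of a polynomial in $\ell^2$ of degree less than $M$. We obtain (9) and the second bound in (8), with $X(t,\eta;0)=1-e^{-t}$.

For real $\ell$, the maximum principle shows that $X$ is nonnegative and nondecreasing in $t$. Hence, for $t\le t_1$ and $s>0$,
$$X(t,\eta;\ell)\le se^{st_1}\hat X(s,\eta;\ell)\le2(1+w/s)\,e^{st_1-(1-\eta_1)w}.$$
The choice $\sqrt s=(1-\eta_1)\ell/(2t_1)$ gives $X\le Ce^{-\lambda'\ell^2}$, where $\lambda'=(1-\eta_1)^2/(4t_1)>\lambda_0$.

Finally, put $\theta=\ell^2$ and apply the Phragmén–Lindelöf principle to $X\exp(\lambda'(1\pm\mathrm i\cot\omega')\theta)$ on $0\le\pm\arg\theta\le\omega'<\pi/2$. It yields
$$|X|\le C\exp\big(-\lambda'(\operatorname{Re}\theta-|\operatorname{Im}\theta|\cot\omega')\big).$$
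Taking $\omega'$ close to $\pi/2$ proves (8) for any $\lambda_*\in(\lambda_0,\lambda')$. ∎

## 4 Zeros of the Zeta Function and the Lower Bound

We first construct a singular density that produces no output but is detected by the loss.

**Theorem 1.** *Let $\zeta(\varrho)=0$ with $\beta=\operatorname{Re}\varrho\in(0,1)$. There is a continuous function $f_1$ on $[0,\infty)$, with $|f_1(\ell)|\le Ce^{2\ell}$, such that the functional*
$$F(\psi)=\int_0^\infty(\psi(\ell)-\psi(0))\,\ell^{\varrho-2}\,d\ell+\int_0^\infty\psi(\ell)f_1(\ell)\,d\ell$$
*vanishes on $S(t;\cdot)$ for every $t\in(0,T]$. It does not vanish identically on $\Psi_1$ or on $\Psi_2$.*

*Proof.* For a density $f$, write
$$\mathcal Wf(z)=\int_0^\infty W_\ell(z)f(\ell)\,d\ell=2\sum_jj^{-2}\int_0^z\xi\,E_j(\xi(z-\xi))\,f(\xi/j)\,d\xi.$$
For $f=\ell^{p-2}$ with $\operatorname{Re}p>1$, this equals
$$w_p(z)=2\int_0^z\xi^{p-1}\Big[Z(p)E_\infty(v)+\sum_jj^{-p}(E_j-E_\infty)(v)\Big]d\xi,\qquad v=\xi(z-\xi).$$
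By (5),
$$\int_0^\infty S(t;\ell)\,\ell^{p-2}\,d\ell=\int_0^\infty\operatorname{erfc}\Big(\frac z{2\sqrt t}\Big)w_p(z)\,dz.$$
By (4) and $v\le z^2/4$, the right side continues holomorphically to $\operatorname{Re}p>0$, $p\ne1$. The left side continues as
$$\int_0^1(S(t;\ell)-S(t;0))\,\ell^{p-2}\,d\ell+\frac{S(t;0)}{p-1}+\int_1^\infty S(t;\ell)\,\ell^{p-2}\,d\ell.$$
At $p=\varrho$ we obtain
$$\int_0^\infty(S(t;\ell)-S(t;0))\,\ell^{\varrho-2}\,d\ell=\int_0^\infty\operatorname{erfc}\Big(\frac z{2\sqrt t}\Big)w_\varrho(z)\,dz.\tag{10}$$

It therefore suffices to solve $\mathcal Wf_1=-w_\varrho$. We work with continuous functions under the norm $\sup_{z\ge0}e^{-2z}|f(z)|$. Differentiation gives
$$\frac{(\partial_z+z)\mathcal Wf}{2z}=\sum_jj^{-2}\Big[f(z/j)+\frac1z\int_0^z\xi K_j(\xi,z)f(\xi/j)\,d\xi\Big].\tag{11}$$
Let $f$ have norm one. By (7), the integral term for $j=1$ is at most $e^{2z}/4$. For $j\ge3$ it is at most $z^2e^{2z/3}\le e^{2z}$. The operator (11) thus differs from the identity by at most $\frac14+2(Z(2)-1)<1$ in norm, and is invertible.

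Because $Z(\varrho)=0$, (7) gives
$$\frac{(\partial_z+z)w_\varrho}{2z}=\frac1z\int_0^z\xi^{\varrho-1}\sum_jj^{-\varrho}(K_j-K_\infty)(\xi,z)\,d\xi=O(z^{2+\beta}e^z).$$
This function has finite norm. Hence some $f_1$ of finite norm solves $(\partial_z+z)(\mathcal Wf_1+w_\varrho)=0$. Since $\mathcal Wf_1+w_\varrho$ vanishes at zero, it vanishes everywhere. By (5) and (10), $F(S(t;\cdot))=0$.

For $\Psi_2$, the function $\lambda\mapsto F(e^{-\lambda\ell^2})$ is analytic on $(0,\infty)$. As $\lambda\to\infty$ it equals
$$\tfrac12\Gamma\big(\tfrac{\varrho-1}2\big)\lambda^{(1-\varrho)/2}+o(1),$$
so it cannot vanish on an interval.

Suppose that $F$ vanishes on $\Psi_1$, and put $f=\ell^{\varrho-2}+f_1$. As $X(t,\eta;0)$ does not depend on $\eta$,
$$\int_0^\infty\frac{X(t,\eta;\ell)-S(t;\ell)}{\eta}\,f(\ell)\,d\ell=0,\qquad t\le t_1,\quad 0<\eta\le\eta_1.$$
We have $X_{\eta\eta}=\ell^2X_t\ge0$. The quotient therefore decreases to $X_\eta(t,0;\ell)=\ell^2S(t;\ell)\ge0$ as $\eta\downarrow0$, and by (8) its value at $\eta_1$ is integrable against $|f|$. Thus $\int S(t;\ell)\,\ell^2f\,d\ell=0$ for $t\le t_1$.

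On the other hand, $|E_j(v)-1|\le v$ gives
$$\mathcal W(\ell^2f)(z)=\frac{2Z(\varrho+2)}{\varrho+2}z^{\varrho+2}+O(z^4e^{2z}).$$
By (5), the same integral equals $c_\varrho t^{(\varrho+3)/2}+O(t^{5/2})$ as $t\downarrow0$. Here $c_\varrho\ne0$, because $Z(\varrho+2)\ne0$ and
$$\int_0^\infty z^{p-1}\operatorname{erfc}z\,dz=\frac{\Gamma((p+1)/2)}{p\sqrt\pi}.$$
Since $\beta<1$, this is a contradiction. ∎

We now approximate a small multiple of $F$ by a difference of two probability measures.

**Theorem 2.** *Assume **A1–A3** and **A5**, and let $\beta\in(0,1)$ be the real part of a zero of $\zeta$. For every $\varepsilon>0$ and all large $n$,*
$$\mathcal R_{n,m}\ge c\,N^{-\kappa(\beta)-\varepsilon}.$$
*If $m\le n^{2+2\gamma}$, this holds with $\varepsilon=0$.*

*Proof.* Take $F$ and $f=\ell^{\varrho-2}+f_1$ from Theorem 1, and choose $\psi_*\in\Psi$ with $F(\psi_*)\ne0$. Fix an integer $M\ge2$ and let $h>0$ be small. Then $F(\psi)=F_h(\psi)+\int_h^\infty\psi f\,d\ell$, where
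$$F_h(\psi)=\int_0^h(\psi-\psi(0))\,\ell^{\varrho-2}\,d\ell+\psi(0)\frac{h^{\varrho-1}}{\varrho-1}+\int_0^h\psi f_1\,d\ell.$$
We have $F_h(\ell^{2i})=O(h^{\beta-1+2i})$. Solving a fixed Vandermonde system gives $a_1,\dots,a_M=O(h^{\beta-1})$ with
$$\sum_{l=1}^Ma_l(lh)^{2i}=F_h(\ell^{2i}),\qquad0\le i<M.$$
Put $\ell_h=(\log(1/h))^{2/3}$ and
$$\nu_h=\sum_{l=1}^Ma_l\delta_{lh}+f\,\mathbf 1_{[h,\ell_h]}\,d\ell+a_0\delta_{\ell_h},$$
where $a_0$ makes the total mass zero. Since $\beta<1$ and $e^{2\ell_h}=h^{-o(1)}$,
$$a_0=O(h^{\beta-1}),\qquad\|\nu_h\|_\gamma\le Ch^{\beta-1-2\gamma}.$$

Suppose that $|\psi(\ell)|\le Ce^{-c\ell^2}$ and $|\psi(\ell)-\Pi(\ell^2)|\le B\ell^{2M'}$, where $1\le M'\le M$ and $\deg\Pi<M'$. By the choice of the $a_l$, the polynomial contributes nothing to $\sum_{l=1}^M a_l\psi(lh)-F_h(\psi)$. Consequently
$$\Big|\int\psi\,d\nu_h-F(\psi)\Big|\le CBh^{\beta-1+2M'}+Ch^{-1}e^{-c\ell_h^2}.\tag{12}$$
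The last term is smaller than every power of $h$.

Set $\nu=c_*h^{1+2\gamma-\beta}\operatorname{Re}(\nu_h/F(\psi_*))$, with the constant $c_*>0$ so small that $\|\nu\|_\gamma\le\min\{1,R-1\}$. The positive and negative parts $\nu^\pm$ have equal mass. Under $P_\pm$, let $q_2$ be a fixed point of $Q_2$ and let $\ell$ have law
$$\nu^\pm+\big(1-\nu^+((0,\infty))\big)\delta_1.$$
Both distributions lie in $\mathcal P_\gamma$.

Applying (12) to $\psi_*$ with $M'=1$ gives
$$d(P_+,P_-)\ge ch^{1+2\gamma-\beta}.$$
Applying it to $S(t;\cdot)$ with $M'=1$ and $M'=M$, and using (6), (9) and Theorem 1, gives
$$|S_\nu(t)|\le Ch^{2+2\gamma}\min\{1,(h^2/t)^{M-1}\},\qquad0<t\le T.$$
By (2), **A3** and Young's inequality, the Kullback–Leibler divergence between the two laws of the data satisfies
$$\mathrm{KL}\le Cm\,h^{4+4\gamma}\sum_{k\ge1}\min\{1,(nh^2/k)^{2M-2}\}.$$

If $m\le n^{2+2\gamma}$, take $M=2$ and $h=N^{-1/(6+4\gamma)}$. Then $\mathrm{KL}\le Cnm\,h^{6+4\gamma}=C$. Otherwise take $h=N^{-(1+\varepsilon)/(6+4\gamma)}$, so that $nh^2=n^{-\varepsilon}$. Then $\mathrm{KL}\le Cn^{A-\varepsilon(2M-2)}\le C$ for $M$ large enough.

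Le Cam's two-point bound [17, Theorem 2.2] gives $\mathcal R_{n,m}\ge\frac18e^{-\mathrm{KL}}d(P_+,P_-)$. Since $\kappa(\beta)<1$, both assertions follow. ∎

## 5 Stability and Convergence of the Least Squares Estimator

The arithmetic input is the classical estimate that, for $a>\Theta$ and $r\ge1$,
$$\mathcal M_0(r):=\sum_{j\le r}\mu(j)=O(r^a),\qquad\mathcal M_1(r):=\sum_{j\le r}\frac{\mu(j)}j=O(r^{a-1}),\tag{13}$$
where $\mu$ is the Möbius function. For sums over all positive integers, the first bound is [9, Proposition 5.14], and is trivial when $\Theta=1$. The second follows by partial summation from $\sum_k\mu(k)/k=0$. The sums over odd integers are obtained by adding the unrestricted sums at $r/2^i$, $i\ge0$, with weights $1$ and $2^{-i}$ respectively.

Let $V_\ell(z)=\int_0^zW_\ell$. We first express each test function in terms of these kernels.

**Lemma 3.** *Let $\Theta<a<2$ and $\omega<\pi/4$. There is $\lambda>\lambda_0$ such that each $\psi\in\Psi$ has a representation*
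$$\psi(\ell)=\int_0^\infty\varphi(z)V_\ell(z)\,dz,\qquad\ell>0,$$
*where $\varphi$ is holomorphic on $\Sigma_\omega$ and $|\varphi(z)|\le C|z|^{-2-a}e^{-\lambda\operatorname{Re}z^2}$.*

*Proof.* Since $\omega<\pi/4$ is arbitrary, we may shrink the sector slightly when using Cauchy's estimates. For $\xi\in\Sigma_\omega$, define
$$\mathcal K_j\Phi(\xi)=\int K_j(\xi,z)\Phi(z)\,dz\quad\text{along}\quad z=\xi+v/\xi,\quad v\ge0,$$
and define $\mathcal K_\infty$ likewise. This ray stays in $\Sigma_\omega$. With $r=|z-\xi|$,
$$|z|^2\ge|\xi|^2+r^2,\qquad\operatorname{Re}z^2\ge\operatorname{Re}\xi^2,\qquad\operatorname{Re}z\ge\operatorname{Re}\xi+r/2.$$
In particular, (7) applies and $v\le|z|^2$. Parametrization by $v$ shows that these operators preserve holomorphy for functions with Gaussian decay.

We first solve the equation
$$\sum_j(\Phi+\mathcal K_j\Phi)(j\ell)=\frac{\psi(\ell)}{2\ell}\tag{14}$$
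with a crude bound at zero. Fix $\lambda_0<\lambda<\lambda'<\lambda_*$. Use the Banach space of holomorphic functions on $\Sigma_\omega$ with norm $\sup|\Phi|/\varpi$, where
$$\varpi(z)=|z|^{-2}\exp(-\lambda'\operatorname{Re}z^2-2\Lambda\operatorname{Re}z),\qquad\Lambda>0.$$
On the ray, $\varpi(z)\le e^{-\Lambda r}\varpi(\xi)$. Also $\varpi(j\ell)\le j^{-2}e^{-\Lambda(j-1)|\ell|}\varpi(\ell)$. For $\Phi$ of norm one, (7) gives
$$|\mathcal K_1\Phi(\ell)|\le\Lambda^{-2}\varpi(\ell),$$
$$|\mathcal K_j\Phi(j\ell)|\le2\Big(\frac{j|\ell|}\Lambda+\frac1{\Lambda^2}\Big)\varpi(j\ell)\le\frac{C}{\Lambda^2j^2}\varpi(\ell),\qquad j\ge3,$$
with $C$ absolute. The operator in (14) is therefore within $Z(2)-1+C\Lambda^{-2}$ of the identity. Fix $\Lambda$ so that this is less than one. By (8), equation (14) has a solution with $|\Phi|\le C\varpi$.

For $\ell>0$, integration by parts in each term of (14) gives
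$$\psi(\ell)=\int_0^\infty(z\Phi-\Phi')W_\ell\,dz=\int_0^\infty\varphi V_\ell\,dz,\qquad\varphi=(\Phi'-z\Phi)'.$$

Next we improve the bound at zero. From (7) and $|\Phi|\le C\varpi$,
$$|\mathcal K_\infty\Phi(\xi)|\le C\int_0^\infty\frac{e^{-cr^2}\,dr}{\sqrt{|\xi|^2+r^2}}\le C|\xi|^{-1/2},\qquad|(\mathcal K_j-\mathcal K_\infty)\Phi(\xi)|\le Cj^{-2}e^{-c|\xi|^2}.$$
Put $\Xi=\Phi+\mathcal K_\infty\Phi$. By (8) and (14),
$$\sum_j\Xi(j\ell)=\frac{\psi(0)e^{-\ell^2}}{2\ell}+\chi(\ell),$$
where $\chi$ is holomorphic and $|\chi(\ell)|\le Ce^{-c|\ell|^2}$. Hence $|\chi'(\ell)|\le C|\ell|^{-1}e^{-c|\ell|^2}$. Gaussian decay justifies Möbius inversion, which gives
$$\Xi(z)=\frac{\psi(0)}{2z}\sum_j\frac{\mu(j)}je^{-j^2z^2}+\sum_j\mu(j)\chi(jz).$$
Partial summation and (13) yield
$$|\Xi(z)|=\Big|\psi(0)\,z\int_1^\infty\mathcal M_1(r)\,re^{-r^2z^2}\,dr-z\int_1^\infty\mathcal M_0(r)\,\chi'(rz)\,dr\Big|\le C|z|^{-a}.$$
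As $a>\frac12$, it follows that $|\Phi(z)|\le C|z|^{-a}$ for $|z|\le1$. For $|z|\ge1$ we retain $|\Phi|\le C\varpi$. Cauchy's estimates on discs of radius $c\min\{|z|,1/|z|\}$ give the bound on $\varphi$. ∎

**Theorem 3.** *Let $0<\vartheta<2\kappa(\Theta)$. Every signed measure $\nu$ with $\|\nu\|_\gamma\le1$ satisfies*
$$\sup_{\psi\in\Psi}\Big|\int\psi\,d\nu\Big|\le C\,\|S_\nu\|_{L^2(0,T)}^{\vartheta}.$$

*Proof.* Put $\delta=\|S_\nu\|_{L^2(0,T)}$. The left side is bounded, so we may assume $\delta\le1$. Choose $\Theta<a<b<\min\{2,1+2\gamma\}$. By (6),
$$|S_\nu^{(p)}(t)|\le C_p\,t^{1+\gamma-p}.\tag{15}$$
Split the next integral at $T\delta^{2/(3+2\gamma)}$. Using (15) below this point and Cauchy–Schwarz above it, we find
$$B:=\int_0^Tt^{-(3+b)/2}|S_\nu(t)|\,dt\le C\delta^{(1+2\gamma-b)/(3+2\gamma)}.\tag{16}$$

Let $V_\nu=\int V_\ell\,d\nu$. Lemma 1 gives
$$|V_\nu(z)|\le z^2\min\{1,z^{2\gamma}\},\qquad\sqrt{\pi t}\,S_\nu(t)=\int_0^\infty e^{-z^2/(4t)}V_\nu(z)\,dz.$$
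Define
$$G(\theta)=\int_0^\infty\frac{e^{-\lambda_0z^2}V_\nu(z)}{(z^2+\theta)^2}\,dz,\qquad\theta\notin(-\infty,0].$$
The numerator is $O(z^{1+b})$, and $b<2$. Thus $|G(\theta)|\le C|\theta|^{b/2-1}$ for $|\arg\theta|\le3\pi/4$, even with absolute values inside the integral.

For $\operatorname{Re}\theta>0$ we also have
$$G(\theta)=\int_0^\infty re^{-\theta r}\sqrt{\pi t}\,S_\nu(t)\,dr,\qquad t=\frac1{4(\lambda_0+r)}\le T.$$
Fix a small $\varepsilon>0$. On $|\arg\theta|=\pi/2-\varepsilon$ we have $|e^{-\theta r}|\le C|\theta r|^{b/2-1}$, and hence $|G(\theta)|\le CB|\theta|^{b/2-1}$. The three-lines theorem, applied to $\theta^{1-b/2}G(\theta)$ in the variable $\log\theta$, now gives
$$|G(\theta)|\le CB^{1-\varepsilon'}|\theta|^{b/2-1}\quad\text{on }|\arg\theta|=\frac\pi2+\varepsilon,\qquad\varepsilon'=\frac{2\varepsilon}{\pi/4+\varepsilon}.\tag{17}$$

Take $\varphi$ from Lemma 3 with $2\omega>\pi/2-\varepsilon$. Let $H$ be the primitive of $\varphi(\sqrt\theta)e^{\lambda_0\theta}$ that vanishes at infinity in the sector. Then $|H(\theta)|\le C|\theta|^{-a/2}e^{-c|\theta|}$. Since $a<2$, Cauchy's formula on the boundary $\mathcal C$ of $\Sigma_{\pi/2-\varepsilon}$ gives
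$$\varphi(z)e^{\lambda_0z^2}=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{H(\theta)}{(\theta-z^2)^2}\,d\theta,\qquad z>0.$$
The preceding bounds and $a<b<1+2\gamma$ justify Fubini's theorem. By (17),
$$\Big|\int\psi\,d\nu\Big|=\Big|\int_0^\infty\varphi V_\nu\,dz\Big|=\frac1{2\pi}\Big|\int_{\mathcal C}H(\theta)G(-\theta)\,d\theta\Big|\le CB^{1-\varepsilon'}.$$
Combine this with (16), taking $b$ close to $\Theta$ and $\varepsilon$ small. ∎

**Theorem 4.** *Under **A1–A4**, every least squares estimator satisfies, for each $\varepsilon>0$,*
$$\sup_{P_0\in\mathcal P_\gamma}\mathbb E\,d(\hat P_{n,m},P_0)\le C\,N^{-\kappa(\Theta)+\varepsilon}.$$

*Proof.* The loss is bounded, so we may assume $\kappa(\Theta)>0$. Let $\nu$ correspond to $\hat P_{n,m}-P_0$ in (2), so that $\|\nu\|_\gamma\le C$. Let $\Delta\in\mathbb R^{nm}$ be the difference of the two mean vectors. Comparing sums of squares gives
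$$|\Delta|^2\le2\langle e,\Delta\rangle+1.$$

Fix an integer $p>\gamma+\frac32$, put $D=\lceil(nm)^{1/p}\rceil$, and partition $[0,T]$ at the points $s_l=T(l/D)^p$. On the first interval, $|S_\nu|\le CD^{-p}$. For $l\ge1$, the interval $[s_l,s_{l+1}]$ has length at most $Cs_l/l$. By (6), a Taylor polynomial of degree $p-1$ approximates $S_\nu$ there within
$$C(s_l/l)^ps_l^{1-p}\le CD^{-p}.$$
By (2) and **A3**, $\Delta$ therefore lies within $C(nm)^{-1/2}$ of a deterministic subspace of dimension at most $pD$. If $e'$ is the projection of $e$ onto that subspace, then
$$|\Delta|^2\le2|e'||\Delta|+C|e|(nm)^{-1/2}+1.$$
Since $\mathbb E|e'|^2\le\sigma^2pD$, we obtain
$$\mathbb E|\Delta|^2\le C(nm)^{1/p}.\tag{18}$$

Next choose $\Lambda>0$ with $Ue^{-\Lambda T_0}\le u_*/4$. By **A3–A4**,
$$\sum_{l\ge1}|g_{l,i}|e^{-\Lambda l\tau}\le\tfrac34|g_{0,i}|.$$
Multiplying (2) by $e^{-\Lambda k\tau}$ and applying Young's inequality gives
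$$|\Delta|^2\ge cm\sum_{k=1}^nS_\nu(k\tau)^2.\tag{19}$$

For $k>p$, interpolate $S_\nu$ at $(k-p+1)\tau,\dots,k\tau$. By (15), the interpolation error on $[(k-1)\tau,k\tau]$ is at most $C\tau^{1+\gamma}k^{1+\gamma-p}$, which is square summable in $k$. On $[0,p\tau]$ we have $|S_\nu|\le C\tau^{1+\gamma}$. Hence
$$\|S_\nu\|_{L^2(0,T)}^2\le C\tau\sum_{k=1}^nS_\nu(k\tau)^2+C\tau^{3+2\gamma}.$$
Together with (18) and (19), this gives $\mathbb E\|S_\nu\|_{L^2(0,T)}^2\le CN^{-1+1/p}$. Apply Theorem 3 to a constant multiple of $\nu$ and use Jensen's inequality. Taking $p$ large and $\vartheta$ close to $2\kappa(\Theta)$ completes the proof. ∎

## 6 Application to the Transdermal Transport of Alcohol

**Theorem 5.** *Assume **A1–A5**, and use either loss of Section 2. As $n\to\infty$, the minimax risk and the maximum risk of every least squares estimator both equal*
$$N^{-\frac{1+2\gamma-\Theta}{6+4\gamma}+o(1)}.$$
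*For any fixed $\gamma\ge0$, the following statements are therefore equivalent:*

1. *The Riemann hypothesis is true.*
2. *Some estimator has maximum risk $O\big(N^{-\frac{1+4\gamma}{12+8\gamma}+\varepsilon}\big)$ for every $\varepsilon>0$.*
3. *Every least squares estimator has this property.*

*Proof.* Combine Theorem 4 with Theorem 2, applied to zeros whose real parts approach or equal $\Theta$. The equivalences follow because $\kappa$ is strictly decreasing and $\Theta\ge\frac12$. ∎

The theorem also describes the value of additional subjects. Up to $m=n^{2+2\gamma}$, the rate depends on the total number of readings $nm$. For $n^{2+2\gamma}\le m\le n^A$, it stays at $n^{-(1+2\gamma-\Theta)/2+o(1)}$.

In the following examples, $m$ is fixed and the inputs and errors are as in Theorem 5.

### 6.1 Example 1: A Compact Parameter Set

Let the parameter set be a compact subset of $(0,\infty)^2$, and minimize over all probability measures on it, as in [1]. For each $\gamma$, these measures lie in $\mathcal P_\gamma$ for a suitable $R$. The proof of Theorem 4 uses only this membership and the comparison of the sums of squares at $\hat P_{n,m}$ and $P_0$. Letting $\gamma\to\infty$, we find that the estimator of [1] has risk $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

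No moment bound can replace compactness in this statement. Indeed, $\zeta$ has zeros on the critical line, so Theorem 2 gives $\mathcal R_{n,m}\ge cn^{-\kappa(1/2)}$, and $\kappa(\frac12)<\frac12$ for every $\gamma$.

### 6.2 Example 2: Bounded Mean Diffusivity

For $\gamma=1$ the exponent is $(3-\Theta)/10$. Unconditionally, for every $\varepsilon>0$ and large $n$,
$$cn^{-1/4}\le\mathcal R_{n,m}\le Cn^{-1/5+\varepsilon}.$$
The exponent $\frac14$ is sharp exactly when the Riemann hypothesis holds. When the gain is known, Theorem 4 for $\Psi_2$ also gives consistency in probability in the Prohorov metric, without compactness.

### 6.3 Example 3: Unrestricted Diffusivity

For $\gamma=0$ the exponent is $(1-\Theta)/6$, and no estimator is uniformly faster than $n^{-1/12}$. A uniform polynomial rate exists exactly when $\Theta<1$. The bound $\Theta\le\frac78$ announced in [12], which is not used in our proofs, would place the exponent in $[\frac1{48},\frac1{12}]$.

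## 7 Discussion and Concluding Remarks

In the setting of Theorem 5, least squares cannot be improved by any power of the sample size. Finding the numerical value of its exponent is the same problem as finding $\Theta$. We make no progress on that problem here.

The results have several limits. The losses are smooth, and we do not determine the rate in the Prohorov metric itself. For unsmoothed transport losses, logarithmic rates are typical of related mixture problems [10]. Our lower bound covers inputs that rise continuously from zero, but the matching upper bound requires the initial jump in **A4**. We use the exact forward model and do not include Galerkin error. Finally, we have not estimated the constants, so we make no claim about the sample sizes at which the effect becomes visible.

The proofs rely on the reflections in (1) occurring at odd multiples of a single length. It would be interesting to know what replaces $\Theta$ for a layered model of the skin, or for other random diffusion equations fitted to aggregate data, such as those in [11, 13].

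## References

1. L. Asserian, S. E. Luczak, I. G. Rosen, Prohorov metric-based nonparametric estimation of the distribution of random parameters in abstract parabolic systems with application to the transdermal transport of alcohol, arXiv:2304.11806 (2023).
2. L. Báez-Duarte, Möbius-convolutions and the Riemann hypothesis, arXiv:math/0504402 (2005).
3. H. T. Banks, K. B. Flores, I. G. Rosen, E. M. Rutter, M. Sirlanci, W. C. Thompson, The Prohorov metric framework and aggregate data inverse problems for random PDEs, *Commun. Appl. Anal.* 22 (2018).
4. H. T. Banks, W. C. Thompson, Least squares estimation of probability measures in the Prohorov metric framework, Technical Report CRSC-TR12-21, North Carolina State University (2012).
5. P. Biane, J. Pitman, M. Yor, Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions, *Bull. Amer. Math. Soc.* 38 (2001), 435–465.
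6. N. X. Chen, Modified Möbius inverse formula and its applications in physics, *Phys. Rev. Lett.* 64 (1990), 1193–1195.
7. D. L. Donoho, R. C. Liu, Geometrizing rates of convergence, II, *Ann. Statist.* 19 (1991), 633–667.
8. F. Han, Z. Miao, Y. Shen, Nonparametric mixture MLEs under Gaussian-smoothed optimal transport distance, arXiv:2112.02421 (2021).
9. H. Iwaniec, E. Kowalski, *Analytic Number Theory*, American Mathematical Society (2004).
10. J. Dedecker, B. Michel, Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension, *J. Multivariate Anal.* 122 (2013), 278–291.
11. K. Nguyen, E. M. Rutter, K. Flores, Estimation of parameter distributions for reaction-diffusion equations with competition using aggregate spatiotemporal data, arXiv:2304.06577 (2023).
12. OpenAI, The quasi-Riemann hypothesis: a zero-free half-plane $\operatorname{Re}s>7/8$, preprint, github.com/openai/math (2026).
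13. E. M. Rutter, H. T. Banks, K. B. Flores, Estimating intratumoral heterogeneity from spatiotemporal data, *J. Math. Biol.* 77 (2018).
14. R. Salem, Sur une proposition équivalente à l'hypothèse de Riemann, *C. R. Acad. Sci. Paris* 236 (1953), 1127–1128.
15. M. Sirlanci, S. E. Luczak, I. G. Rosen, Estimation of the distribution of random parameters in discrete time abstract parabolic systems with unbounded input and output: approximation and convergence, *Commun. Appl. Anal.* 23 (2019).
16. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society (1975).
17. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer (2009).
18. *Bernhard Riemann, the Imprecise Probabilist*, preprint, arXiv:2612.15215 (2026).
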